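# Halpern-type approximation methods with memory for fixed-point problems beyond pseudocontractive operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Lipschitz operators $T$ on a real Hilbert space for which the increments of $I-T$ make an angle at most $\theta$ with the increments of the argument, where $\pi/2\le\theta<\pi$. The right angle corresponds to pseudocontractions. We prove that, if $T$ has a fixed point, a Halpern iteration with memory reduces the residual to $O(N^{-a})$ in $N$ evaluations, independently of the dimension, for every $a<\frac2\pi\arccos\sqrt{|\cos\theta|}$. In infinite dimensions no deterministic method has an exponent above $\frac2\pi\arccos|\cos\theta|$, and the two exponents differ by a factor of at most $\sqrt2$. An adaptive procedure built from the iteration converges strongly if $I-T$ is demiclosed at zero or $\theta<3\pi/4$. In contrast, for every $\theta>\pi/2$, no deterministic method has a dimension-free residual bound tending to zero for the split common fixed-point problem, or when the angle condition is imposed only relative to fixed points. As an application, we obtain a dimension-free rate for solvable Lipschitz $P_*$ complementarity problems.

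**Mathematics Subject Classification.** 47H10, 47J25, 65J15, 90C33.

**Keywords.** Fixed-point problem, Halpern iteration, Nonmonotone operator, Split common fixed-point problem, Complementarity problem.

## 1. Introduction

Let $H$ be a real Hilbert space and $T:H\to H$. The fixed-point problem asks for a point of $Fix(T)=\{x:Tx=x\}$. Given operators $U$ on $H_1$ and $T$ on $H_2$, and a bounded linear operator $A:H_1\to H_2$, the split common fixed-point problem (SCFP) asks for a point of
$$\Gamma=\{x\in Fix(U):Ax\in Fix(T)\}.$$

Put $T_\gamma=(1-\gamma)I+\gamma T$ and let $f$ be a contraction. Thong [24] proved that the viscosity method
$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T_\gamma x_n,\qquad \alpha_n\to0,\quad \sum_n\alpha_n=\infty, \tag{1.1}$$
converges strongly when $T$ is $\beta$-demicontractive, $0<\gamma<1-\beta$, and $I-T$ is demiclosed at zero. He then treated the SCFP by reducing it to a single fixed-point problem. For constant $f$, (1.1) is Halpern's iteration [9].

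This theory has grown by enlarging the class of operators: directed [6], quasi-nonexpansive [18], demicontractive [20,24] and, with other iterations, Lipschitz pseudocontractive [5,11]. In all these classes, $x-Tx$ makes at most a right angle with $x-p$ for $p\in Fix(T)$. We ask whether the right angle is a true limit for iterative methods.

Write $G=I-T$, fix $\theta\in[\pi/2,\pi)$, put $\kappa=-\cos\theta$, and consider the condition
$$\langle Gx-Gy,x-y\rangle\ge-\kappa\|Gx-Gy\|\,\|x-y\|\qquad\forall x,y\in H. \tag{1.2}$$
For $\theta=\pi/2$ it says that $T$ is pseudocontractive. By the triangle inequality for angles, it holds with some $\theta<\pi$ whenever $G=G_1\circ G_2$, with $G_2$ monotone and $G_1$ strongly monotone and Lipschitz.

The condition itself is known. Kovalev and Onninen [15] used its differential form to prove invertibility theorems. Quan et al. [23] verified it for transistor models, and applied splitting methods when other terms compensate for the lack of monotonicity.

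For $\theta=\pi/2$ and $L$-Lipschitz $G$, the optimal residual after $N$ evaluations has order $1/N$ [26]. Dimension-free rates are also known under the weak Minty condition $\langle Gx,x-p\rangle\ge-\beta\|Gx\|^2$ with $\beta L<1$ [1,7]. That condition covers the class (1.2) for no obtuse angle (Section 6). Linear equations can be treated by polynomial approximation on the spectrum [22], which gives local results for smooth nonlinear equations [2]. For general Lipschitz maps, the number of evaluations is exponential in the dimension [10], and the residual of Halpern's iteration need not tend to zero [4]. We know of no earlier global, dimension-free rate for the class (1.2) with $\theta>\pi/2$.

We replace the last iterate in Halpern's method by a mean of all earlier ones. For $0<a<1$, define positive weights by
$$1-(1-z)^a=\sum_{j\ge1}w_jz^j,\qquad\text{that is,}\qquad w_1=a,\quad w_{j+1}=\frac{j-a}{j+1}w_j.$$
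Given $u\in H$ and $0<\rho\le1$, let
$$x_n=\alpha_nu+\sum_{j=1}^nw_j\rho^{2j}\,T_\gamma x_{n-j},\qquad \alpha_n=1-\sum_{j=1}^nw_j\rho^{2j},\qquad n\ge0. \tag{1.3}$$
Each step needs one new evaluation of $T$, and all earlier values are stored.

For Lipschitz $T$ satisfying (1.2) and having a fixed point, we show that (1.3) gives a polynomial, dimension-free rate for **every** $\theta<\pi$. In infinite dimensions, the supremum $a(\theta)$ of the residual exponents attainable by deterministic methods satisfies
$$\frac2\pi\arccos\sqrt\kappa\ \le\ a(\theta)\ \le\ \frac2\pi\arccos\kappa. \tag{1.4}$$
We also obtain strong convergence when $I-T$ is demiclosed at zero or $\theta<3\pi/4$.

Two features of [24], on the other hand, stop exactly at the right angle. Beyond it there is no deterministic dimension-free rate if the hypothesis is made only relative to fixed points, and there is none for the SCFP. We do not determine the exact value of $a(\theta)$ for obtuse angles, or whether demiclosedness can be dropped for $\theta\ge3\pi/4$.

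The weights in (1.3) come from fractional convolution quadrature [17]. Our proof follows the multiplier approach of Zames and Falb [27], with the homotopy argument of [19] and exponential weights as in [16]. Its main new ingredient is Lemma 2.4, a multiplier inequality for operators satisfying (1.2). The lower bounds use the resisting-oracle technique [21].

## 2. Preliminaries

Throughout, $\theta\in[\pi/2,\pi)$ and $\kappa=-\cos\theta$. Weak convergence is denoted by $\rightharpoonup$.

**Definition 2.1** Let $G,T:H\to H$.

- $G$ has *angle at most $\theta$* if (1.2) holds.
- $I-T$ is *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $x\in Fix(T)$.
- A *deterministic method with budget $N$* evaluates the unknown operator at $N$ points and then returns a point. Each of these points may depend in any way on the earlier answers.

**Lemma 2.2** *Let $G$ be $L$-Lipschitz with angle at most $\theta$, and let $t\ge0$. Then:*

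*(a) $\sin\theta\,\max\{\|x-y\|,\,t\|Gx-Gy\|\}\le\|x-y+t(Gx-Gy)\|$ for all $x,y$;*

*(b) $I+tG$ is bijective, and $J_t=(I+tG)^{-1}$ is $(1/\sin\theta)$-Lipschitz;*

*(c) if $Gp=0$, then $\|u-J_tu\|\le\|u-p\|/\sin\theta$ for all $u$.*

*Proof* (a) If $\langle v,w\rangle\ge-\kappa\|v\|\|w\|$, then
$$\|v+w\|^2\ge(1-\kappa^2)\|v\|^2+(\|w\|-\kappa\|v\|)^2,$$
and the same holds with $v$ and $w$ exchanged.

(b) Injectivity and the Lipschitz bound follow from (a). Suppose that $I+t_0G$ is onto and $|t-t_0|<\sin\theta/L$. Then $x\mapsto J_{t_0}(u-(t-t_0)Gx)$ is a contraction, and its fixed point solves $x+tGx=u$. Starting from $t_0=0$, we reach every $t$.

(c) Apply (a) with $x=J_tu$ and $y=p$. □

**Lemma 2.3** [3] *In an infinite-dimensional normed space there is a Lipschitz retraction of the closed unit ball onto the unit sphere.*

Fix $\rho\in(0,1)$. Let $X$ be the space of sequences $e=(e_n)_{n\ge0}$ in $H$ with
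$$\|e\|_X^2=\sum_n\rho^{-2n}\|e_n\|^2<\infty.$$
We extend such sequences by zero to $n<0$. For $|z|=1$ and $0<\sigma<2$, put
$$\hat e(z)=\sum_n\rho^{-n}e_nz^n,\qquad s(z)=1-\rho z,\qquad [e]_\sigma^2=\int|s|^\sigma\|\hat e\|^2.$$
Here $\hat e$ takes values in the complexification of $H$, and integrals without limits are taken over the unit circle with normalized measure. We have $\operatorname{Re}s>0$ and $1-\rho\le|s|\le2$. Hence
$$(1-\rho)\|e\|_X\le[e]_\sigma\le2\|e\|_X. \tag{2.1}$$
Moreover,
$$|s(e^{i\omega})|\ge|\omega|/\pi\qquad(|\omega|\le\pi), \tag{2.2}$$
because $|s|\ge|\sin\omega|$ for $|\omega|\le\pi/2$, and $|s|\ge1$ otherwise.

**Lemma 2.4** *Let $0<a<1$ and $k\ge0$. Suppose that $e,g\in X$ satisfy*
$$\langle e_n-e_m,g_n-g_m\rangle\ge-k\|e_n-e_m\|\,\|g_n-g_m\|\qquad\forall n,m\in\mathbb Z.$$
*Then*
$$\operatorname{Re}\int|s|\,\langle\hat e,\hat g\rangle\ \ge\ -\frac{k}{\cos(\pi a/2)}\,[e]_{1+a}\,[g]_{1-a}.$$

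*Proof* Fix $\tau>0$. On the circle, $|s|^2=1+\rho^2-\rho(z+z^{-1})$, so
$$\frac{\tau}{\tau+|s|^2}=\frac{\tau}{\tau+1+\rho^2}\sum_{l\ge0}\left(\frac{\rho(z+z^{-1})}{\tau+1+\rho^2}\right)^l=\sum_{j\in\mathbb Z}q_jz^j,$$
where $q_j=q_{-j}\ge0$. The middle expression also converges at $z=\rho$, with sum $1$. Thus $\sum_jq_j\rho^j=1$, or equivalently
$$\sum_mq_{n-m}\rho^{-n-m}=\rho^{-2n}.$$
By this identity and Parseval's formula,
$$\begin{aligned}
E_\tau(e,g)&:=\operatorname{Re}\int\frac{|s|^2}{\tau+|s|^2}\langle\hat e,\hat g\rangle\\
&=\sum_n\rho^{-2n}\langle e_n,g_n\rangle-\sum_{n,m}q_{n-m}\rho^{-n-m}\langle e_n,g_m\rangle\\
&=\frac12\sum_{n,m\in\mathbb Z}q_{n-m}\rho^{-n-m}\langle e_n-e_m,g_n-g_m\rangle.
\end{aligned}$$
All these sums converge absolutely. The weights are non-negative, so the hypothesis and the Cauchy–Schwarz inequality give
$$E_\tau(e,g)\ge-kE_\tau(e,e)^{1/2}E_\tau(g,g)^{1/2}. \tag{2.3}$$

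For $0<\sigma<2$ we have
$$|s|^\sigma=\frac{\sin(\pi\sigma/2)}{\pi}\int_0^\infty\frac{|s|^2}{\tau+|s|^2}\,\tau^{\sigma/2-1}\,d\tau. \tag{2.4}$$
Using (2.4) with $\sigma=1$, then (2.3), and then the Cauchy–Schwarz inequality in $\tau$, we get
$$\operatorname{Re}\int|s|\langle\hat e,\hat g\rangle\ge-\frac k\pi\left(\int_0^\infty E_\tau(e,e)\,\tau^{\frac{a-1}2}d\tau\right)^{1/2}\left(\int_0^\infty E_\tau(g,g)\,\tau^{\frac{-a-1}2}d\tau\right)^{1/2}.$$
The result follows from (2.4) with $\sigma=1\pm a$, since $\sin(\pi(1\pm a)/2)=\cos(\pi a/2)$. □

For $0<a<1$, define $p_j>0$ by $\sum_{j\ge0}p_jz^j=(1-\rho^2z)^{-a}$, and write $(Pg)_n=\sum_{j=0}^np_jg_{n-j}$. Then $p_0=1$ and $\widehat{Pg}=s^{-a}\hat g$. In particular, $P$ is bounded on $X$.

**Lemma 2.5** *Let $\varphi:H\to H$ be a contraction with $\varphi(0)=0$ that satisfies (1.2) with a constant $k\ge0$ in place of $\kappa$. Suppose that $\eta:=\cos^2(\pi a/2)-k>0$. Then, for each $d\in X$, the equations*
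$$e=d-Pg,\qquad g_n=\varphi(e_n) \tag{2.5}$$
*have a unique solution. Both $e$ and $g$ belong to $X$, and*
$$[g]_{1-a}\le\frac2\eta[d]_{1+a},\qquad [e]_{1+a}\le\frac3\eta[d]_{1+a}. \tag{2.6}$$

*Proof* The $n$th equation expresses $e_n+\varphi(e_n)$ through earlier terms. It has a unique solution because $\varphi$ is a contraction.

First suppose that $e\in X$, so that $g\in X$. Put $c=\cos(\pi a/2)$, $\Delta=[d]_{1+a}$ and $B=[g]_{1-a}$. From $\hat e=\hat d-s^{-a}\hat g$ we get
$$[e]_{1+a}\le\Delta+B.$$
Since $|\arg s|<\pi/2$, we have $\operatorname{Re}s^{-a}\ge c|s|^{-a}$. Together with Lemma 2.4, this yields
$$-\frac kc(\Delta+B)B\le\operatorname{Re}\int|s|\langle\hat e,\hat g\rangle\le\Delta B-cB^2.$$
Hence $(c^2-k)B\le(c+k)\Delta\le2\Delta$, which proves (2.6). By (2.1), it follows that $\|e\|_X\le M\|d\|_X$, where $M=6/(\eta(1-\rho))$.

It remains to show that $e\in X$. For $t\in[0,1]$, the map $t\varphi$ satisfies the same hypotheses as $\varphi$. Call $t$ *good* if the solution for $t\varphi$ lies in $X$ for every $d\in X$. Clearly $0$ is good.

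Let $t$ be good, and let $t'\in[0,1]$ satisfy $|t'-t|M\|P\|\le1/2$. Let $e$ solve the equations for $t'\varphi$, and let $e^N$ be its truncation to the indices $n\le N$. On those indices, $e$ agrees with the solution for $t\varphi$ with data $d-(t'-t)P\varphi(e^N)\in X$. Therefore
$$\|e^N\|_X\le M\|d\|_X+\tfrac12\|e^N\|_X.$$
Letting $N\to\infty$, we see that $t'$ is good. After finitely many steps, $1$ is good. □

## 3. Main results

In Theorem 3.1, Corollary 3.2 and Theorems 3.3 and 3.4, we assume that **$G=I-T$ is $L$-Lipschitz and has angle at most $\theta$**. The parameters of (1.3) are chosen so that
$$0<a<1,\qquad 0<\gamma L<1,\qquad \eta:=\cos^2\frac{\pi a}2-\frac{\kappa+\gamma L}{1-\gamma L}>0. \tag{3.1}$$
A suitable $\gamma$ exists exactly when $0<a<\frac2\pi\arccos\sqrt\kappa$.

**Theorem 3.1** *Assume (3.1), and let $\rho\in(0,1)$ satisfy $\alpha:=(1-\rho^2)^a\le1/2$. Then the equation*
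$$\bar x=\alpha u+(1-\alpha)T_\gamma\bar x$$
*has the unique solution $\bar x=J_tu$, where $t=\gamma(1-\alpha)/\alpha$. The sequence (1.3) satisfies*
$$\|x_n-\bar x\|\le\frac{36}{\eta\sqrt a}\,\frac{\rho^n}{1-\rho}\,\|u-\bar x\|. \tag{3.2}$$

*Proof* The equation is equivalent to $\bar x+tG\bar x=u$, so the first claim follows from Lemma 2.2.

The operator $T_\gamma=I-\gamma G$ is bijective, and
$$\|T_\gamma x-T_\gamma x'\|\ge(1-\gamma L)\|x-x'\|. \tag{3.3}$$
Put $k=(\kappa+\gamma L)/(1-\gamma L)$. By (3.1), $k<1$ and so $\gamma L<1/2$. From (1.2) and (3.3),
$$\begin{aligned}
\langle Gx-Gx',T_\gamma x-T_\gamma x'\rangle&\ge-(\kappa+\gamma L)\|Gx-Gx'\|\|x-x'\|\\
&\ge-k\|Gx-Gx'\|\|T_\gamma x-T_\gamma x'\|.
\end{aligned}$$
Let $\bar y=T_\gamma\bar x$ and $\bar h=\gamma G\bar x=\alpha(u-\bar y)$. It follows that
$$\varphi(e)=\gamma G\big(T_\gamma^{-1}(\bar y+e)\big)-\bar h$$
satisfies the hypotheses of Lemma 2.5.

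Put $y_n=T_\gamma x_n$ and $h_n=\gamma Gx_n=x_n-y_n$. In terms of formal power series, (1.3) reads
$$(1-\rho^2z)^a\sum_n(y_n-u)z^n=-\sum_nh_nz^n.$$
Thus $y_n=u-(Ph)_n$. Since $\sum_jp_j=1/\alpha$, the sequences $e_n=y_n-\bar y$ and $g_n=h_n-\bar h$ solve (2.5) with
$$d_n=\Big(\sum_{j>n}p_j\Big)\bar h.$$

We have $\|d_n\|=O(\rho^{2n})$, so $d\in X$, and
$$\hat d(z)=\frac{1-\alpha s^{-a}}{1-z/\rho}\,(u-\bar y).$$
On the circle, $|1-z/\rho|\ge|s|$ and $\alpha|s|^{-a}\le(1+\rho)^a\le2$. Also $u-\bar y=(u-\bar x)/(1-\alpha)$. Hence $\|\hat d\|\le6\|u-\bar x\|/|s|$. By (2.2), $\int|s|^{a-1}\le1/a$, and therefore
$$[d]_{1+a}\le\frac6{\sqrt a}\|u-\bar x\|.$$
Lemma 2.5 now gives
$$[g]_{1-a}\le\frac{12}{\eta\sqrt a}\|u-\bar x\|,\qquad [e]_{1+a}\le\frac{18}{\eta\sqrt a}\|u-\bar x\|. \tag{3.4}$$
Finally, (3.3) and (2.1) give
$$\|x_n-\bar x\|\le2\|e_n\|\le\frac{2\rho^n}{1-\rho}[e]_{1+a}.$$
This proves (3.2). □

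**Corollary 3.2** *Suppose that $T$ has a fixed point within distance $D$ of $u$, and let $0<a_0<\frac2\pi\arccos\sqrt\kappa$. For each $N\ge1$, at most $N$ steps of (1.3), with parameters depending only on $a_0,\theta,L,N$, produce a point $x$ with*
$$\|x-Tx\|\le C\,LD\,N^{-a_0}.$$
*The constant $C$ depends only on $a_0$ and $\theta$.*

*Proof* Choose $a>a_0$ and $\gamma L$, depending only on $a_0$ and $\theta$, so that (3.1) holds. For large $N$, take $\rho=1-2(\log N)/N$. Then $\rho^N\le N^{-2}$ and $\alpha\le(4(\log N)/N)^a\le1/2$.

By Lemma 2.2, $\|u-\bar x\|\le D/\sin\theta$. Since $G\bar x=(u-\bar x)/t$, Theorem 3.1 gives
$$\|Gx_N\|\le\|G\bar x\|+L\|x_N-\bar x\|\le\frac{D}{\sin\theta}\left(\frac{2\alpha}{\gamma}+\frac{18L}{\eta\sqrt a\,N\log N}\right).$$
This proves the claim for large $N$. For the remaining values of $N$, take $x=u$ and use $\|Gu\|\le LD$. □

The number of steps need not be fixed in advance. For $\rho=1$, we have $\alpha_n=\prod_{j=1}^n(1-a/j)$, which has order $n^{-a}$ and satisfies the conditions in (1.1). This single sequence is asymptotically regular.

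**Theorem 3.3** *Assume (3.1), and suppose that $T$ has a fixed point within distance $D$ of $u$. Let $\{x_n\}$ be given by (1.3) with $\rho=1$. Then $x_n-Tx_n\to0$, and*
$$\frac1N\sum_{n=0}^{N-1}\|x_n-Tx_n\|^2\le\left(\frac{24D}{a\eta\gamma\sin\theta}\right)^2N^{-a}.$$

*Proof* First take $\rho<1$ close to $1$, and keep the notation of the proof of Theorem 3.1. By (3.4),
$$[g]_{1-a}\le B:=\frac{12D}{\eta\sqrt a\sin\theta}.$$
Let $\mathcal I$ be a set of $m$ consecutive non-negative integers. Split $\hat g(e^{i\omega})$ into its parts on $|\omega|>\pi/m$ and on $|\omega|\le\pi/m$.

By (2.2), the first part has squared $L^2$ norm at most $B^2m^{1-a}$. By (2.2) and the Cauchy–Schwarz inequality, each Fourier coefficient of the second part has squared norm at most $B^2m^{-a}/a$. Hence
$$\sum_{n\in\mathcal I}\|g_n\|^2\le\frac{4B^2}a\,m^{1-a}.$$
Moreover,
$$\sum_{n\ge1}\|g_n-\rho^2g_{n-1}\|^2\le\int|s|^2\|\hat g\|^2\le4B^2.$$

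Now let $\rho\to1$. Each iterate depends continuously on $\rho$, and $\bar h\to0$. For the sequence with $\rho=1$ and $h_n=\gamma Gx_n$, we obtain
$$\sum_{n\in\mathcal I}\|h_n\|^2\le\frac{4B^2}a\,m^{1-a},\qquad \sum_{n\ge1}\|h_n-h_{n-1}\|^2\le4B^2.$$
The first bound gives the stated estimate, and the second gives $h_n-h_{n-1}\to0$. Together they imply $\limsup_n\|h_n\|^2\le4B^2m^{-a}/a$ for every $m$. Thus $h_n\to0$. □

We turn to strong convergence. The next procedure is adaptive, and we claim no rate for it. Its use of geometrically decreasing radii follows an idea of Goebel and Kirk [8].

**Theorem 3.4** *Suppose that $Fix(T)\ne\emptyset$, or that $T$ maps some nonempty bounded closed convex set into itself. Suppose also that one of the following holds:*

*(a) $I-T$ is demiclosed at zero;*

*(b) $\theta<3\pi/4$.*

*Then $T$ has a fixed point. Moreover, the deterministic procedure in the proof generates a sequence $\{z_n\}$ that converges strongly to a fixed point, and each $z_n$ requires finitely many evaluations of $T$.*

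*Proof* Put $q_0=0$ in case (a), and $q_0=|\cot\theta|<1$ in case (b). Choose $\varepsilon,q\in(0,1)$ with $q_0(1+\varepsilon)/(1-\varepsilon)<q$.

Fix parameters satisfying (3.1) with $\gamma\le1$, and a sequence $\rho_i\to1$ admissible in Theorem 3.1. Let $t_i\to\infty$ be the corresponding values of $t$, and write $R_i=J_{t_i}$. By (3.2), a prescribed finite number of steps of (1.3) with anchor $v$ gives a point $Y_i(v)$ with
$$\|Y_i(v)-R_iv\|\le\frac\varepsilon i\|v-R_iv\|.$$
Define
$$\Phi(v)=\sup_i\|v-R_iv\|,\qquad \Psi_n(v)=\max_{i\le n}\|v-Y_i(v)\|,\qquad \Psi=\sup_n\Psi_n.$$
Then $(1-\varepsilon)\Phi\le\Psi\le(1+\varepsilon)\Phi$.

The function $\Phi$ vanishes exactly on $Fix(T)$. It is finite on any bounded closed convex invariant set, since (1.3) stays in that set. So $\Phi$ is finite at some point. By Lemma 2.2(b), it is then finite and Lipschitz on $H$.

Fix an enumeration $V_1(v),V_2(v),\dots$ of the finite convex combinations of the $Y_i(v)$ with rational coefficients. Allowing repetitions, we may assume that $V_m$ involves only $Y_1,\dots,Y_m$.

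**Step 1** We show that if $b>0$ and $\Psi(v)\le b$, then $\Psi(V_m(v))\le qb$ for some $m$.

Along a subsequence, $R_iv\rightharpoonup z$, and hence $Y_i(v)\rightharpoonup z$. By Mazur's lemma, $z$ lies in the norm closure of $\{V_m(v)\}$. Since $\Phi$ is continuous, it is enough to prove $\Phi(z)\le q_0\Phi(v)$.

We have $GR_iv=(v-R_iv)/t_i\to0$. In case (a), this gives $z\in Fix(T)$ and $\Phi(z)=0$.

In case (b), fix $j$ and put $w=z-R_jz=t_jGR_jz$. Along the subsequence,
$$t_j(GR_jz-GR_iv)\to w,\qquad R_jz-R_iv\rightharpoonup-w.$$
Weak convergence also gives $\limsup_i\|z-R_iv\|\le\limsup_i\|v-R_iv\|\le\Phi(v)$. Therefore
$$\limsup_i\|R_jz-R_iv\|^2\le\|w\|^2+\Phi(v)^2.$$
Applying (1.2) to $R_jz$ and $R_iv$ and passing to the limit, we get
$$\|w\|^2\le\kappa\|w\|\big(\|w\|^2+\Phi(v)^2\big)^{1/2}.$$
Hence $\|w\|\le|\cot\theta|\,\Phi(v)$. Taking the supremum over $j$ completes this step.

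**Step 2** We define $z_n$. Put $b_n=1+\lfloor\Psi_n(u)\rfloor$ and $u_0=u$. For $j=0,\dots,n-1$, let $u_{j+1}=V_m(u_j)$, where $m\le n$ is the least index with
$$\Psi_n(V_m(u_j))\le q^{j+1}b_n.$$
Stop if there is no such index. Let $z_n$ be the last point obtained. By convexity of the norm,
$$\|u_{j+1}-u_j\|\le\Psi_n(u_j)\le q^jb_n. \tag{3.5}$$

**Step 3** We prove convergence. The integers $b_n$ are nondecreasing and bounded, so they eventually equal some $b\ge\Psi(u)$.

Define $\{u_j^*\}$ by the rule of Step 2, using $\Psi$ and $b$, with no restriction on $j$ or $m$. By Step 1, this sequence is infinite. It satisfies
$$\|u_{j+1}^*-u_j^*\|\le\Psi(u_j^*)\le q^jb.$$
So it converges to a point $p$ with $\Phi(p)=0$, that is, to a fixed point.

A candidate that passes the test with $\Psi$ passes it with every $\Psi_n$. A candidate that fails with $\Psi$ fails with $\Psi_n$ for all large $n$. By induction on $j$, the chain defining $z_n$ begins with $u_0^*,\dots,u_j^*$ for all large $n$. For those $n$, (3.5) gives
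$$\|z_n-p\|\le\frac{2bq^j}{1-q}.$$
Since $j$ is arbitrary, $z_n\to p$. □

Next, we show that the exponent in Corollary 3.2 is close to the best possible.

**Theorem 3.5** *Let $H$ be infinite-dimensional, $u\in H$, $D>0$ and $b=\frac2\pi\arccos\kappa$. For every deterministic method with budget $N\ge1$, there is an affine operator $T$ with the following properties. The operator $I-T$ is $1$-Lipschitz with angle at most $\theta$, $T$ has a fixed point within distance $D$ of $u$, and the returned point $x$ satisfies*
$$\|x-Tx\|\ge\frac{D\sin\theta}{11\,(N+2)^b}.$$

*Proof* We may take $u=0$. Put $r=1-1/(N+2)$ and $\mu=(1-r)^b/r\le2$. Write $(1-z)^b=\sum_{j\ge0}\beta_jz^j$, and define an operator on $\ell^2(\mathbb Z)$ by
$$(M\xi)_n=\frac14\Big(\mu\xi_n-\sum_{j\ge0}\beta_j\xi_{n-1+j}\Big).$$
This is a Fourier multiplier with symbol $(\mu+\psi)/4$, where $\psi(z)=-z^{-1}(1-z)^b$.

Since $b=2-2\theta/\pi$, for $0<\omega<2\pi$ we have
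$$\arg\psi(e^{i\omega})=(1-b/2)(\pi-\omega)\in[-\theta,\theta],\qquad|\psi|\le2.$$
Consequently $|\arg(\mu+\psi)|\le\theta$ and $\mu\sin\theta\le|\mu+\psi|\le4$. By Parseval's formula and the Cauchy–Schwarz inequality, $M$ has angle at most $\theta$, and
$$\tfrac14\mu\sin\theta\,\|\xi\|\le\|M\xi\|\le\|\xi\|. \tag{3.6}$$

Let $\xi_n^*=cr^n$ for $n\ge0$ and $\xi_n^*=0$ for $n<0$, with $c>0$ chosen so that $\|\xi^*\|=D$. By the choice of $\mu$, $(M\xi^*)_n=0$ for $n\ge1$.

For an orthonormal family $(v_n)_{n\in\mathbb Z}$ in $H$, let $W\xi=\sum_n\xi_nv_n$ and
$$(I-T)x=WM(W^*x-\xi^*).$$
Then $I-T$ is $1$-Lipschitz with angle at most $\theta$, and $W\xi^*\in Fix(T)$.

We choose the family while the method runs. First fix the $v_n$ with $n<0$, leaving an infinite-dimensional orthogonal complement. After the $j$th query $x_j$, choose $v_{j-1}$ orthogonal to $x_1,\dots,x_j$ and to the vectors already chosen.

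All later vectors will also be orthogonal to $x_j$. So $W^*x_j$ is supported on $n\le j-2$, and $M(W^*x_j-\xi^*)$ is supported on $n\le j-1$. The answer to the query is therefore determined by the vectors chosen so far.

At the end, choose the $v_n$ with $n\ge N$ orthogonal to all queries and to the returned point $x$. Then
$$\|W^*x-\xi^*\|\ge r^ND\ge D/\mathrm e.$$
The result follows from (3.6), since $\mu\ge(N+2)^{-b}$ and $4\mathrm e<11$. □

Corollary 3.2 and Theorem 3.5 prove (1.4). By concavity, $\sqrt2\sin(t/\sqrt2)\ge\sin t$ on $[0,\pi/2]$, which means that $\cos(\sqrt2\,t)\le\cos^2t$. Hence the two sides of (1.4) differ by a factor of at most $\sqrt2$. In particular, $a(\theta)$ has exact order $\pi-\theta$ as $\theta\to\pi$.

Demicontractivity compares an arbitrary point only with fixed points. The corresponding weakening of (1.2) admits no rate beyond the right angle.

**Theorem 3.6** *Let $H$ be infinite-dimensional and $\theta>\pi/2$. There is $L<\infty$ such that, for every $N$ and every deterministic method with budget $N$, some $L$-Lipschitz operator $G=I-T$ has the following properties:*

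*(a) $Fix(T)=\{p\}$, where $\|p\|=1$;*

*(b) $\langle Gx,x-p\rangle\ge-\kappa\|Gx\|\|x-p\|$ for all $x$;*

*(c) the residual at the returned point equals $\kappa/8$.*

*Proof* Let $\delta=\kappa/8$. By Lemma 2.3, there is a Lipschitz map $V:H\to H$ such that $\|Vx\|=\delta$ for all $x$, and $Vx=\delta x/\|x\|$ for $\|x\|\ge\delta$. For a unit vector $p$, put
$$Gx=\chi(x)Vx+2|\langle Vx,p\rangle|\frac{x-p}{\max\{\|x-p\|^2,1/4\}},\qquad \chi(x)=\min\{1,4\|x-p\|^2\}.$$
All factors are bounded and Lipschitz, with constants independent of $p$. We have $Gp=0$ and
$$\langle Gx,x-p\rangle\ge\chi(x)\big(\langle Vx,x\rangle+|\langle Vx,p\rangle|\big).$$

For $x\ne p$, the right side is positive unless $\|x\|<\delta$ and $|\langle Vx,p\rangle|\le\delta^2$. In that case $\|x-p\|\ge1/2$ and $\|Gx-Vx\|\le4\delta^2\le\delta/2$. Then $\|Gx\|\ge\delta/2$, and
$$\langle Gx,x-p\rangle\ge-\delta^2\ge-4\delta\|Gx\|\|x-p\|.$$
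This proves (a) and (b).

Run the method on the operator $I-V$. Let $x_1,\dots,x_N$ be its queries and $x_{N+1}$ its output. Choose $p$ orthogonal to all $x_j$ and $Vx_j$. Then $Gx_j=Vx_j$ for every $j$. So the method has the same run on $I-G$, and (c) follows. □

## 4. The split common fixed-point problem

For the SCFP, normalize $\|A\|\le1$ and define the residual by
$$R(x)^2=\|x-Ux\|^2+\|Ax-TAx\|^2.$$
The next theorem shows that the threshold for this problem is exactly $\pi/2$. Part (a) is a standard consequence of the extragradient estimate [14], which is also used in [24, Section 4].

**Theorem 4.1** *(a) Let $G_1=I-U$ and $G_2=I-T$ be $L$-Lipschitz. Suppose that some $p\in\Gamma$ with $\|p\|\le D$ satisfies*
$$\langle G_1x,x-p\rangle\ge0,\qquad\langle G_2y,y-Ap\rangle\ge0\qquad\forall x\in H_1,\ y\in H_2.$$
*Then $2N$ evaluations of each of $U$ and $T$ produce a point $x$ with $R(x)\le4LD/\sqrt N$.*

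*(b) Let $\theta>\pi/2$ and let $H$ be infinite-dimensional. Take $H_1=H\oplus\mathbb R$, $H_2=\mathbb R$, $A(x,t)=t$ and $T=0$. For every deterministic method with a finite budget of evaluations of $U$, there is an operator $U$ such that $I-U$ is $2$-Lipschitz with angle at most $\theta$, $\Gamma$ consists of one unit vector, and $R\ge\kappa/\sqrt2$ at the returned point.*

*Proof* (a) Put $\lambda=1/(2L)$ and $S_i=I-\lambda G_i\circ(I-\lambda G_i)$. For $x'=x-\lambda G_1x$, the hypothesis gives $\langle G_1x',x-p\rangle\ge\lambda\langle G_1x',G_1x\rangle$. Hence
$$\begin{aligned}
\|S_1x-p\|^2&\le\|x-p\|^2+\lambda^2\big(\|G_1x'-G_1x\|^2-\|G_1x\|^2\big)\\
&\le\|x-p\|^2-\tfrac34\lambda^2\|G_1x\|^2.
\end{aligned}$$
The same estimate holds for $S_2$ and $Ap$. Since $\|A\|\le1$,
$$\|x+A^*(S_2-I)Ax-p\|^2\le\|x-p\|^2+\|S_2Ax-Ap\|^2-\|Ax-Ap\|^2.$$
Let $x_0=0$ and
$$x_{n+1}=\tfrac12S_1x_n+\tfrac12\big(x_n+A^*(S_2-I)Ax_n\big).$$
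By convexity and summation, $\frac38\lambda^2\sum_nR(x_n)^2\le D^2$. Return the best of $x_0,\dots,x_{N-1}$.

(b) For a unit vector $p\in H$, put $\phi(x)=\min\{1,\|x-p\|\}$ and
$$U(x,t)=(x,\kappa\phi(x)).$$
Then $I-U$ is $2$-Lipschitz and $\Gamma=\{(p,0)\}$.

The increment of $I-U$ between $(x,t)$ and $(x',t')$ is $(0,\beta)$, where $\beta=t-t'-\kappa(\phi(x)-\phi(x'))$. We have
$$\beta(t-t')\ge\beta^2-\kappa|\beta|\,\|x-x'\|.$$
So $I-U$ has angle at most $\theta$.

Run the method with $\phi$ replaced by the constant $1$. Then choose $p$ orthogonal to the $H$-components of all queries and of the output $(x,t)$. We have $\phi=1$ at all these points, so the run on $U$ is the same. Finally,
$$R(x,t)^2=(t-\kappa)^2+t^2\ge\kappa^2/2.\qquad\square$$

Thus, for obtuse angles, a single fixed-point problem has a dimension-free rate, while the SCFP has none even when its second constraint is one linear equation.

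## 5. The variational inequality problem

Let $C\subset\mathbb R^m$ be a product of nonempty closed intervals, with projection $P_C$ and normal cone $N_C$. For $F:\mathbb R^m\to\mathbb R^m$, consider the problem
$$0\in Fx+N_Cx. \tag{5.1}$$
For $C=\mathbb R_+^m$, this is the nonlinear complementarity problem.

Let $\nu\ge0$. The map $F$ is a *$P_*(\nu)$ mapping* on $C$ if, for all $x,x'\in C$, the products $\pi_i=(x-x')_i(Fx-Fx')_i$ satisfy
$$\sum_i\big(\pi_i+4\nu\max\{\pi_i,0\}\big)\ge0. \tag{5.2}$$
The case $\nu=0$ is monotonicity. This class is a standard setting for interior-point methods [12,13], which use derivatives and solve linear systems. The next result needs neither.

**Corollary 5.1** *Let $F$ be $L$-Lipschitz on $\mathbb R^m$ and a $P_*(\nu)$ mapping on $C$. Suppose that (5.1) has a solution within distance $D$ of $u$, and let*
$$0<a<\frac2\pi\arcsin\frac1{\sqrt{1+2\nu}}.$$
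*Then at most $2N+2$ evaluations of $F$ and $N+1$ projections produce $x\in C$ with*
$$\operatorname{dist}(0,Fx+N_Cx)\le K\,LD\,N^{-a},$$
*where $K$ depends only on $a$ and $\nu$.*

*Proof* Put $k=2\nu/(1+2\nu)$. Then $\arccos\sqrt k=\arcsin(1/\sqrt{1+2\nu})$. Choose $\varepsilon>0$ with $k+4\varepsilon<\cos^2(\pi a/2)$, and put $\lambda=\varepsilon/L$. We use Tseng's operator [25]:
$$x(z)=P_C(z-\lambda Fz),\qquad Tz=x(z)-\lambda\big(Fx(z)-Fz\big).$$
Every solution of (5.1) is a fixed point of $T$. Moreover, $G=I-T$ satisfies
$$Gz\in\lambda\big(Fx(z)+N_Cx(z)\big). \tag{5.3}$$

Let $\Delta z,\Delta x,\Delta G$ be the increments between two arguments. Since $N_C$ is monotone in each coordinate, $(\Delta x)_i(\Delta G)_i\ge\lambda\pi_i$. Each term in (5.2) is increasing and positively homogeneous, so (5.2) also holds for these larger products. Using $\max\{t,0\}=(t+|t|)/2$, we obtain
$$\langle\Delta G,\Delta x\rangle\ge-k\sum_i|(\Delta G)_i(\Delta x)_i|\ge-k\|\Delta G\|\|\Delta x\|.$$

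We also have $\|\Delta x\|\le(1+\varepsilon)\|\Delta z\|$ and $\Delta z=\Delta x+\Delta G+E$, where $\|E\|\le3\varepsilon\|\Delta z\|$. Hence $G$ is $6$-Lipschitz, and
$$\langle\Delta G,\Delta z\rangle\ge-(k+4\varepsilon)\|\Delta G\|\|\Delta z\|.$$
Apply Corollary 3.2 to $T$ to obtain a point $z$, and return $x(z)$. The estimate follows from (5.3). □

## 6. Example

We give a linear example in which the usual iterations diverge and (1.3) applies.

Regard $H=\ell^2(\mathbb N;\mathbb C)$ as a real Hilbert space. Let $G=I-T$ be diagonal, with entries $\zeta_j$ dense in
$$\{\zeta:0<|\zeta|\le1,\ |\arg\zeta|\le\theta\},\qquad\theta>\pi/2.$$
Then $G$ is $1$-Lipschitz with angle at most $\theta$, it is demiclosed at zero, and $Fix(T)=\{0\}$. Since $\inf_j\operatorname{Re}\zeta_j/|\zeta_j|^2=-\infty$, no weak Minty condition holds.

Let $Q(\zeta)=1+c\zeta^l+\cdots$ be any nonconstant real polynomial with $Q(0)=1$, where $c\ne0$. The sector has opening greater than $\pi$, so $\operatorname{Re}(c\zeta^l)>0$ along some ray inside it. Hence $|Q(\zeta_j)|>1$ for some $j$. If $\alpha_n\in(0,1)$ and $\alpha_n\to0$, the iteration
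$$x_{n+1}=(1-\alpha_n)Q(G)x_n$$
is therefore unbounded when started at the $j$th basis vector. This covers (1.1) with $f=0$ and any $\gamma\ne0$, as well as its Ishikawa and extragradient variants with constant steps.

Now take $\kappa=1/4$. Condition (3.1) holds with $a=1/2$, $\gamma=1/10$ and $\eta=1/9$. By Theorem 3.3, the iteration
$$x_n=\alpha_nu+\tfrac12T_\gamma x_{n-1}+\tfrac18T_\gamma x_{n-2}+\tfrac1{16}T_\gamma x_{n-3}+\dots+w_nT_\gamma x_0,\qquad\alpha_n=4^{-n}\binom{2n}n,$$
satisfies $x_n-Tx_n\to0$ for every $u$. The same coefficients work for every nonlinear $T$ with a fixed point for which $I-T$ is $1$-Lipschitz and satisfies (1.2) with $\kappa=1/4$. By (1.4), the optimal exponent for this class lies between $2/3$ and $0.84$.
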